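# Hearing Lattices of Matrices

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We ask whether the eigenvalues of a lattice of Gaussian hermitean random matrices, with $N$ states on each of $C$ sites, determine the lattice. Suppose that all sites have the same variance and that no coupling between two sites, zero or not, has this variance. We prove that the joint distribution of the eigenvalues, at any one $N$ above a threshold depending only on $C$, then determines all the couplings up to a relabeling of the sites. The condition on the couplings cannot be dropped: there are distinct regular lattices with the same eigenvalue distribution for every $N$. We also deduce from results on graph homomorphisms that no fixed order of the $1/N$ expansion determines every lattice, and that equality of all leading-order correlation functions is undecidable.

&nbsp;

We study an inverse problem for the random Hamiltonian $H=(H_{uv})$, a hermitean $C$ by $C$ array of $N$ by $N$ blocks, with centered Gaussian entries and propagator

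$$
\langle H_{uv,ij}\,H_{u'v',kl}\rangle=\frac{\sigma_{uv}}{N}\,\delta_{uv'}\delta_{vu'}\delta_{il}\delta_{jk}. \tag{1}
$$

The indices $u,v$ label sites. The symmetric matrix $\sigma$, whose entries are non-negative, will be called the lattice. Any two distinct sites form a bond, even if $\sigma_{uv}=0$. Two lattices are isomorphic if they differ by a relabeling of the sites.

This is Wegner's orbital model.$^1$ Brézin and Zee$^2$ considered the case in which the rows of $\sigma$ have a common sum. At large $N$ the Green's function $G(z)$ then depends on this sum alone, and

$$
\Big\langle {\rm tr}\frac1{z-H}\,{\rm tr}\frac1{z'-H}\Big\rangle_c\to-\partial_z\partial_{z'}\,{\rm tr}\log\big(1-\sigma G(z)G(z')\big). \tag{2}
$$

The two-point function thus sees the spectrum of $\sigma$ and nothing else. Since many lattices share a spectrum, one may ask, in the spirit of Kac,$^3$ whether all the correlations together determine the lattice itself.

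The closest work we know is that of Bisi, Cunden, Hartarsky and Wagner.$^4$ They treat rectangular matrices supported on a Young diagram, and classify the diagrams with a given limiting density of singular values. We are concerned instead with the exact joint distribution, and with lattices of arbitrary connectivity.

It was observed in Ref. 2 that two sites merge into one at the "Wigner point" $\sigma_{11}=\sigma_{22}=\sigma_{12}$. Our main result is that a lattice with uniform on-site variance can be heard whenever none of its bonds is at this point.

**Theorem.** *For each $C$ there is a number $N_0(C)$ with the following property. Let $\sigma$ be a lattice on $C$ sites with $\sigma_{uu}=s$ for all $u$ and $\sigma_{uv}\ne s$ for all $u\neq v$. If a lattice $\sigma'$ on $C$ sites has the same joint distribution of eigenvalues as $\sigma$ for one $N\ge N_0(C)$, then $\sigma'$ is isomorphic to $\sigma$.*

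No genericity is assumed, so the theorem covers strongly regular graphs, for instance. After proving it we give counterexamples at the Wigner point, and show that no fixed order in $1/N$ would suffice.

The proof examines spectra in which the levels are far apart, except for some close pairs. The repulsion within a pair reveals the strength of the bond on which the pair sits. This leads to a Coulomb gas, in which we construct an operator that translates each normal mode of a certain matrix $B$ at its own speed. We thereby gain access to the matrix elements of a logarithm like the one in (2), and not only to its trace. These determine $B$, and $B$ determines the lattice.

We begin with two reductions. Let $\sigma$ be as in the theorem and let $\sigma'$ have the same eigenvalue distribution. From

$$
\big\langle e^{-\frac{Nt}{2}{\rm tr}H^2+i\theta\,{\rm tr}H}\big\rangle=\prod_{u,v}(1+t\sigma_{uv})^{-N^2/2}\,\exp\Big(-\frac{\theta^2}{2}\sum_u\frac{\sigma_{uu}}{1+t\sigma_{uu}}\Big) \tag{3}
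$$

we see that $\sigma$ and $\sigma'$ have the same diagonal entries and the same off-diagonal entries, counted with multiplicity. This settles $C\le2$, and we assume $C\geq3$.

Next, for any real symmetric matrix $\sigma$ put $q_\sigma(X)=\sum_{u,v}\sigma_{uv}{\rm tr}X_{uv}X_{vu}$. Call two such matrices equivalent if they give the same distribution of $q_\sigma(U\Lambda U^\dagger)$ for every hermitean $\Lambda$, where $U$ is a Haar unitary of size $CN$. The characteristic function of $U^\dagger HU$ at $t\Lambda$ is the average of $\exp(-t^2q_\sigma(U\Lambda U^\dagger)/2N)$. Hence two lattices are equivalent exactly when their eigenvalue distributions agree.

Equivalence is clearly preserved if we rescale the entries or add a constant to all of them. If the entries are positive, the eigenvalue density is proportional to the squared Vandermonde determinant times the average of $\exp(-Nq_{1/\sigma}(U\Lambda U^\dagger)/2)$, where $1/\sigma$ is the entrywise inverse. So $1/(\sigma+t)$ and $1/(\sigma'+t)$ are equivalent for $t>0$. The moments of $q$ are rational in $t$, so this holds whenever both matrices are defined. Equivalence is therefore preserved by every real Möbius transformation of the entries that leaves them finite.

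We use this freedom to pass to the variables

$$
d_{uv}=L+\frac1{s-\sigma_{uv}}\quad(u\neq v),\qquad d_{uu}=0, \tag{4}
$$

with $L$ so large that $d_{uv}>0$ for $u\ne v$. We call $d_{uv}$ the value of the bond $\{u,v\}$. The Möbius transformation taking $\sigma_{uv}$ to $1/d_{uv}$ takes $s$ to $0$. Consequently, for every $\eta>0$, the measure

$$
\exp\Big(-\frac1{\eta^{2}}\sum_{u<v}\frac{{\rm tr}H_{uv}H_{vu}}{d_{uv}}\Big)\,dH \tag{5}
$$

has the same eigenvalue density as its counterpart for $d'$. In (5) the diagonal blocks have Lebesgue measure, and the other entries are Gaussian with variance $\eta^2d_{uv}$. We call a quantity built from $d$ *audible* if it takes the same value for $d'$.

Our first task is to show that the following rational function is audible. Choose bond values $c_1,\dots,c_m$, let $n=CN-2m\geq0$, and put

$$
\Psi=\sum_{u_i,\,e_p}\ \prod_{i<j}(z_i-z_j)^{2\delta_{u_iu_j}}\prod_{p,i}\frac{(\mu_p-z_i)^{2|e_p\cap\{u_i\}|}}{1-\kappa(e_p,u_i)k_p^2/(\mu_p-z_i)^2}\prod_{p<q}\frac{(\mu_p-\mu_q)^{2|e_p\cap e_q|}}{\Gamma_{pq}}. \tag{6}
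$$

The sum runs over sites $u_1,\dots,u_n$ and bonds $e_1,\dots,e_m$, with $e_p$ of value $c_p$, which together use each site $N$ times. Here

$$
\kappa(\{v,w\},u)=(d_{vw}-d_{uv})(d_{vw}-d_{uw}), \tag{7}
$$

which vanishes if $u$ lies on the bond, and

$$
\Gamma_{pq}=\det\Big(1+\frac{k_p(c_p-\hat d)\,\tau_1\otimes1-k_q(c_q-\hat d)\,1\otimes\tau_1}{\mu_p-\mu_q}\Big). \tag{8}
$$

The determinant is taken on $\mathbb C^{e_p}\otimes\mathbb C^{e_q}$, the matrix $\hat d$ is diagonal with entries $d_{uv}$, and $\tau_1,\tau_2,\tau_3$ are the Pauli matrices. We shall need only two properties of $\Gamma_{pq}$. It is even in $k_p$ and in $k_q$ separately, as we see by conjugating with $\tau_3$. At $k_q=0$ it equals $\prod_{u\in e_q}\big(1-\kappa(e_p,u)k_p^2/(\mu_p-\mu_q)^2\big)$, so that the bond $e_q$ then enters (6) just like two variables $z_i$ placed at $\mu_q$.

To derive (6), write the eigenvalues as $n$ single levels $z_i$ and $m$ pairs $\mu_p\pm\eta\delta_p$. Integrate against (5) a smooth function of $z,\mu,\delta$, supported near a point where the centers $z_i,\mu_p$ are distinct and all $\delta_p>0$, and let $\eta\to0$. The region where the off-diagonal blocks have norm above $\eta^{3/4}$ contributes less than any power of $\eta$, so we may remove and restore it at will.

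Diagonalize the blocks $H_{uu}$. By Weyl's inequality, one of their eigenvalues lies near each $z_i$ and two lie near each $\mu_p$. The integral thus becomes a sum over the ways of assigning sites to the levels. If both members of a pair come from one site, we absorb their Vandermonde factor by undoing the diagonalization of this 2 by 2 block. This is allowed because the Gaussian blocks are invariant under rotations within a site.

Ordering the basis by centers, we have $H=\bigoplus_jH_j+V$, where $H_j$ has size 1 or 2 and $V$ joins different centers. The measure is

$$
\Delta\,\exp\Big(-\eta^{-2}\sum_jS(H_j)\Big)\prod_jdH_j
$$

times the Gaussian distribution of $V$. Here $\Delta$ is the polynomial formed by the remaining Vandermonde factors. For a pair on a bond of value $c$ we have $S(H_j)=|(H_j)_{12}|^2/c$, and otherwise $S=0$. The omitted prefactor is a power of $\eta$ times a constant, and is the same for all assignments with given bond values $c_1,\dots,c_m$.

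By analytic perturbation theory,$^5$ $H$ is unitarily equivalent to $\bigoplus_jh_j$, with $h_j$ analytic in $H$ and

$$
h_j=H_j+\tfrac12\sum_{l\ne j}\big(X_{jl}V_{jl}^\dagger+V_{jl}X_{jl}^\dagger\big)+O(V^3),\qquad H_jX_{jl}-X_{jl}H_l=V_{jl}. \tag{9}
$$

We take the $h_j$ as integration variables, with Jacobian $\mathcal J=1+O(V^2)$. For a pair we write $h_p=\mu_p+\eta\delta_p\,\vec n_p\cdot\vec\tau$, where $\vec n_p$ is a unit vector with third component $\xi_p$. We also put $V=\eta\tilde V$. The integrand becomes $\prod_p\delta_p^2\,e^{-\delta_p^2(1-\xi_p^2)/c_p}$, the exponential being absent for a pair on one site, times

$$
\Delta\,\mathcal J\,\exp\Big(\eta^{-2}\sum_j\big(S(h_j)-S(H_j)\big)\Big). \tag{10}
$$

Since $h_j-H_j=O(V^2)$, the factor (10) is a power series in $\eta$ and the vectors $\eta\delta_p\vec n_p$, with coefficients polynomial in $\tilde V$. Its exponent is $O(\eta\|\tilde V\|^2+\eta^2\|\tilde V\|^4)$, which is bounded in the region we kept. Termwise integration therefore gives an asymptotic expansion in $\eta$. The test function being arbitrary, each coefficient is an audible function of $z,\mu,\delta$.

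After the azimuthal integration, the integrals over $\vec n_p$ are of the form

$$
\int_{-1}^1\xi^{2j}e^{-\delta^2(1-\xi^2)/c}d\xi=(2j-1)!!\Big(\frac{-c}{2\delta^2}\Big)^j\mathcal D_c(\delta)+\text{a Laurent polynomial in }\delta, \tag{11}
$$

as we find by integrating by parts. Here $\mathcal D_c$ is the integral with $j=0$. On the imaginary axis $\mathcal D_c$ grows like $e^{|\delta|^2/c}/|\delta|$. Hence $1$ and the various $\mathcal D_c$ are linearly independent over the Laurent polynomials, and the coefficient of $\prod_p\mathcal D_{c_p}(\delta_p)$ is audible. Only assignments that put each pair $p$ on a bond of value $c_p$ contribute to it.

Remove the factor $\prod_p\delta_p^2$ from this coefficient, and at relative order $\eta^r$ keep the terms of total degree $r$ in the $\delta_p$. By (11), this amounts to evaluating (10) at $\xi_p=0$ and $\eta=0$, with $k_p=\eta\delta_p/c_p$ held fixed, as a power series in the $k_p$. A change of phases then makes $h_p=\mu_p+c_pk_p\tau_1$, and $\Delta$ becomes the numerator in (6). By (9), the exponent becomes

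$$
\sum_{j<l}{\rm tr}\,\tilde V_{jl}^\dagger\,\mathcal K\mathcal H^{-1}\tilde V_{jl},\qquad \mathcal HX=h_jX-Xh_l,\qquad \mathcal KX=k_j\tau_1X-k_lX\tau_1,
$$

with $k=0$ for a single level. The Gaussian average over $\tilde V_{jl}$ is

$$
\det(1-\hat d\,\mathcal K\mathcal H^{-1})^{-1}=\frac{\det\mathcal H}{\det(\mathcal H-\hat d\,\mathcal K)}. \tag{12}
$$

The numerator does not depend on the assignment. Up to a fixed power of the distance between the two centers, the denominator is the corresponding one in (6). Thus $\Psi$ is audible.

We can now say where $N_0(C)$ comes from. Placing $C$ of the $z_i$ at one point forces them onto distinct sites. Sending this point to infinity then turns $\Psi$ for $N$ into $\Psi$ for $N-1$. Fix the two partitions of the bonds according to their values under $d$ and $d'$, and regard the values as unknowns. The equality of all the functions $\Psi$ at a given $N$ is a system of polynomial equations in these unknowns. Its solution set decreases with $N$, and so is eventually constant by Hilbert's basis theorem. There are only finitely many pairs of partitions. Hence there is an $N_0(C)$ such that equality at one $N\geq N_0(C)$ implies equality at every $N$. From now on $\Psi$ is audible for all $N$.

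It is convenient to use the free field description of squared Vandermonde determinants.$^6$ Introduce one boson on each site, with $\varphi_u(z)\varphi_v(z')\sim2\delta_{uv}\log(z-z')$. All products of fields at one point are normal ordered. For $q_i\in\mathbb Z^C$ we set

$$
\Big\langle\prod_ie^{q_i\cdot\varphi(z_i)}\Big\rangle=\prod_{i<j}(z_i-z_j)^{2q_i\cdot q_j} \tag{13}
$$

if $\sum_iq_i$ is a multiple of $\mathbf 1=(1,\dots,1)$, and zero otherwise. The fields $E_u=e^{\varphi_u}$, $F_u=e^{-\varphi_u}$ and $J_u=\partial\varphi_u$ form $C$ commuting $SU(2)$ current algebras of level one,$^7$ with $E_u(z)F_u(0)\sim z^{-2}+J_u(0)/z$ and stress tensor $J_u^2/4$. When all $k_p=0$, the function $\Psi$ is a correlation function of

$$
E=\sum_uE_u,\qquad Q_c=\sum_{u<v}(A_c)_{uv}E_uE_v,
$$

where $A_c$ is the adjacency matrix of the bonds of value $c$.

The dependence on $k_p$ supplies one more field. To find it we assemble one pair $(\mu,k)$, of value $c$, and $C-2$ single levels into a *probe*. Choose integers $n_\kappa\geq0$, one for each possible value $\kappa$ of (7), with sum $C-2$. Put $n_\kappa$ of the single levels at a common point $y_\kappa$, which forces them onto distinct sites. Then proceed as follows:

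- For each $\kappa\ne0$, multiply $\Psi$ by $\big(1-\kappa k^2/(\mu-y_\kappa)^2\big)^{n_\kappa}$ and let $y_\kappa\to\mu+k\sqrt\kappa$. Either square root may be used.
- Put $y_0=\mu+\epsilon$ and, at generic $k$, discard terms of order $\epsilon^2$.

By (6), a term survives only if every level at $y_\kappa$ sits on a site $u\notin e$ with $\kappa(e,u)=\kappa$, where $e$ is the bond of the pair. Since $\sum n_\kappa=C-2$, the bond $e$ must have exactly $n_\kappa$ such sites. Let $\mathbf 1_\kappa$ be their indicator vector. The probe then has exactly one level on each site $u$, at the position $\mu+\zeta_u$, where

$$
\zeta=k\sum_{\kappa\neq0}\sqrt\kappa\,\mathbf 1_\kappa+\epsilon\,\mathbf 1_0 . \tag{14}
$$

Its internal factors reduce to $\prod_\kappa n_\kappa!$. We may form any number of probes at once.

We now expand to second order in the parameters of each probe, still dropping $\epsilon^2$. By (6), the factor between a probe and an outside level at $z$ on the site $u$ is

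$$
(\mu-z)^2\exp\frac{2\zeta_u}{\mu-z}. \tag{15}
$$

Indeed, for $\kappa(e,u)\ne0$ the exact factor is $(\mu-z)^2(\mu-z+\zeta_u)/(\mu-z-\zeta_u)$, and otherwise it is $(\mu-z+\zeta_u)^2$. The factor between two probes is

$$
(\mu-\mu')^{2C}\exp\Big(\frac{2\,\mathbf 1\cdot(\zeta-\zeta')}{\mu-\mu'}+\frac{2\,\zeta\cdot\zeta'}{(\mu-\mu')^2}+\frac{\chi(e,e')\,k^2k'^2}{(\mu-\mu')^4}\Big) \tag{16}
$$

for some constant $\chi(e,e')$. To see this, note that modulo $k'^2$ the second probe acts as $C$ single levels, by the two properties of (8). So (15) gives (16) modulo $k'^2$, and by symmetry also modulo $k^2$. The only monomial left undetermined is $k^2k'^2$, and its power of $\mu-\mu'$ is fixed by homogeneity.

The number $\mathbf 1\cdot\zeta$ is fixed by the $n_\kappa$ and does not depend on the lattice. Apart from $\chi$ and from known factors, (15) and (16) therefore say that the probe is the field $\sum_e\exp(\zeta\cdot J(\mu))$. For the same reason we may replace $\zeta$ by $\zeta+\theta\mathbf 1$, and insert any number of fields $e^{-\mathbf 1\cdot\varphi}$, at the cost of further known factors.

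In each probe take the coefficient of $k\theta$, of $k\epsilon$ or of $k^2$, and vary the signs of the square roots. With $J_{(\kappa)}=\mathbf 1_\kappa\cdot J$, we obtain the sums over $e$ of

$$
J_{(\kappa)}\,(\mathbf 1\cdot J),\qquad J_{(\kappa)}J_{(\kappa')},\qquad \sum_\kappa\kappa J_{(\kappa)}^2,
$$

where in the first two expressions $\kappa\ne0$ and $\kappa'\ne\kappa$. For $e=\{v,w\}$ we have $J_v+J_w=\mathbf 1\cdot J-\sum_{\kappa'}J_{(\kappa')}$, so a linear combination gives $\sum_\kappa\kappa J_{(\kappa)}(J_v+J_w)$. We multiply this by $c$ and sum over $c$ and the $n_\kappa$. To express the result, define for symmetric matrices $P,P'$

$$
D[P,P']_{uv}=\sum_{w\ne u,v}(P_{uw}-P_{vw})(P'_{uw}-P'_{vw}),\qquad D[P]=D[P,P], \tag{17}
$$

and let $\circ$ be the entrywise product. Symmetrizing (7) in $u$ and $v$, we find that the new field is

$$
Y=\sum_{u\ne v}J_uJ_v\sum_{w\neq u,v}d_{vw}\,\kappa(\{v,w\},u)=\tfrac12J^T\big(D[d,d\circ d]-d\circ D[d]\big)J. \tag{18}
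$$

A factor $\chi$ uses up the second order of both its probes. It produces only terms in which their positions enter solely through $(\mu-\mu')^{-4}$. We call such terms spurious. We have shown that *all correlation functions of $E$, $Q_c$, $e^{-\mathbf 1\cdot\varphi}$ and $Y$ are audible up to spurious terms.*

This statement persists if we adjoin derivatives and operator product coefficients of the fields other than $Y$. We use this to separate the two terms in (18). The leading coefficient in the product of $e^{-\mathbf 1\cdot\varphi}$ with $E^{C-1}$ is a multiple of $F=\sum_uF_u$. We thus have the current $\mathbf 1\cdot J$ and the action of the total $SU(2)$ at our disposal.

Let $P$ be a linear combination of the $A_c$. Applying the lowering operator twice and four times to $Q=\sum_{u<v}P_{uv}E_uE_v$ gives nonzero multiples of

$$
\sum_{u<v}P_{uv}Z_{uv}\quad\text{and}\quad\bar Q=\sum_{u<v}P_{uv}F_uF_v,\qquad\text{where } Z_{uv}=E_uF_v+F_uE_v-J_uJ_v .
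$$

The triple pole of $Q(z)\bar Q(0)$ is $p\cdot J$, with $p_u=(P^2)_{uu}$. The double pole is

$$
\tfrac12\partial(p\cdot J)+\sum_{u<v}\Big((P^2)_{uv}(E_uF_v+F_uE_v)+P_{uv}^2J_uJ_v\Big)+\tfrac12\sum_up_uJ_u^2 . \tag{19}
$$

Remove the derivative and add $\sum_{u<v}P_{uv}^2Z_{uv}$, which is available because $P\circ P$ is again a combination of the $A_c$. With $R=P^2+P\circ P$, the result is

$$
\sum_{u<v}R_{uv}(E_uF_v+F_uE_v)+\tfrac12\sum_uR_{uu}J_u^2 .
$$

Now $Z_{uv}$ has spin two, while $J_u^2$ and $E_uF_v+F_uE_v+\frac12J_uJ_v$ are singlets. Multiplying the spin two component by $-2$ therefore turns $E_uF_v+F_uE_v$ into $J_uJ_v$, and the whole expression into $\frac12J^TRJ$. We thus obtain

$$
(p\cdot J)(\mathbf 1\cdot J)-J^TRJ=\tfrac12J^TD[P]J. \tag{20}
$$

Polarizing (20) gives the first term of (18), and hence the second as well. We may therefore insert the field

$$
T=\tfrac14J^TBJ,\qquad B=\omega\,d\circ D[d]+\omega'D[d]+\sum_c\omega_cD[A_c], \tag{21}
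$$

for any positive numbers $\omega,\omega',\omega_c$. The matrix $B$ is symmetric, with non-negative entries and zero diagonal. Let $B'$ be its counterpart for $d'$. We shall show that *$B'$ is a relabeling of $B$.*

Write $B=\sum_\lambda\lambda\Pi_\lambda$ for the spectral decomposition. Then $T=\sum_\lambda\lambda T_\lambda$, where $T_\lambda$ is the stress tensor of the bosons $\Pi_\lambda\varphi$. On a field at $z$ we act with $L_j=\oint\frac{d\mu}{2\pi i}(\mu-z)^{j+1}T(\mu)$ for $j=-1,0,1$, using small nested circles. This kills all spurious terms. Of the two circles carrying $\mu$ and $\mu'$, one does not enclose the other, and the integrand is holomorphic inside it.

Since $B_{uu}=0$, Wick's theorem gives

$$
L_1L_0^{\,j}L_{-1}E_u=2(B^{j+2})_{uu}E_u\qquad(j\ge0).
$$

By polynomial interpolation we may thus weight $E_u$ with any function $g(u)$ of the numbers $\Pi_\lambda(u,u)$. Furthermore, $e^{tL_{-1}}$ translates the bosons $\Pi_\lambda\varphi$ by $\lambda t$. Apply these operations to each field in $\langle\prod_iE(z_i)\rangle$, and put $z_{ij}=z_i-z_j$ and $t_{ij}=t_i-t_j$. We conclude that

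$$
\sum_{u_1,u_2,\dots}\ \prod_ig_i(u_i)\ \prod_{i<j}\prod_\lambda(z_{ij}+\lambda t_{ij})^{2\Pi_\lambda(u_i,u_j)} \tag{22}
$$

is audible. The sum is over assignments using all sites equally often, and the powers are defined by continuation from real $z_1>z_2>\cdots$ and small real $t_i$. Expression (22) is the key formula of this paper. Each factor $\prod_\lambda$ is the exponential of a matrix element of $2\log(z_{ij}+Bt_{ij})$, to be compared with the trace in (2).

On circling the hyperplane $z_{ij}+\lambda t_{ij}=0$, a term of (22) is multiplied by $\exp(4\pi i\,\Pi_\lambda(u_i,u_j))$. Functions with different systems of multipliers are linearly independent. Define the signature of an assignment to consist of the numbers $\Pi_\lambda(u_i,u_i)$ and the numbers $2\Pi_\lambda(u_i,u_j)$ modulo 1. Then the part of (22) with a given signature is audible by itself.

Put two sites $u,v$ in the same class if, for all $\lambda$,

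$$
\Pi_\lambda(u,u)=\Pi_\lambda(v,v),\qquad 2\Pi_\lambda(|u\rangle-|v\rangle)\in\mathbb Z^C. \tag{23}
$$

Since every site is used, the signature tells us which $u_i$ lie in the same class. Fix an assignment for $B$ that uses each site $2M$ times. The assignments for $B$, or for $B'$, with the same signature arise in two steps. We choose a bijection $\pi$ of classes preserving their sizes, the $\Pi_\lambda(u,u)$, and the $2\Pi_\lambda(u,v)$ modulo 1. We then distribute the indices belonging to each class $I$ evenly over $\pi I$. The set of possible $\pi$ does not depend on $M$.

Divide the indices belonging to $I$ into $2M$ groups of size $|I|$. Give one common value of $t$ to $M$ of the groups, and another to the rest. Between indices with equal $t$ the factor in (22) is $z_{ij}^{2\delta_{u_iu_j}}$. When the $z_i$ within each group are made to coincide, only assignments in which every group fills $\pi I$ survive. We divide by the known factors $(z-z')^{2|I|}$ between groups with equal $t$, and let these groups coincide too. Two points $(z_a,t_a)$ remain for each class, and we obtain

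$$
\sum_\pi f_\pi^{M^2}=\sum_{\pi'}f_{\pi'}^{M^2},\qquad f_\pi=\prod_{a<b}\prod_\lambda(z_{ab}+\lambda t_{ab})^{2\Pi_\lambda(\pi I_a,\pi I_b)}. \tag{24}
$$

Here the right side of the first equation refers to $B'$, the class of the point $a$ is $I_a$, and $\Pi_\lambda(I,K)=\sum_{u\in I,v\in K}\Pi_\lambda(u,v)$.

On an open set of real arguments all the $f$ are positive, and the left sum is not empty. Letting $M\to\infty$ gives $\max f_\pi=\max f_{\pi'}$. So some $f_\pi$ equals some $f_{\pi'}$ on an open set, and their exponents agree. After relabeling $B'$, the two matrices therefore have the same classes, the same $\Pi_\lambda(I,K)$, the same $\Pi_\lambda(u,u)$, and the same $2\Pi_\lambda(u,v)$ modulo 1. If all classes are single sites, this says that $B=B'$.

Larger classes do occur, but their structure is very restricted. Call $x=|u\rangle-|v\rangle$ a root if $u\neq v$ lie in one class, and let $\mathcal R_I$ be the span of the roots of the class $I$. By (23), the vectors $x_\lambda=2\Pi_\lambda x$ are integral and have opposite components at $u$ and $v$. Hence $|x_\lambda|^2=2x\cdot x_\lambda=4\langle u|x_\lambda\rangle$. The components $\langle u|x_\lambda\rangle$ add up to 2. So either $x$ is an eigenvector, or exactly two of the $x_\lambda$ are nonzero. In the latter case they equal $x\pm y$, where $y$ has just two nonzero entries, each $\pm1$, away from $u$ and $v$. We then say that $x$ splits, with partner $y$.

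The partner is also a root. First, $By$ has entries of opposite signs at $u$ and $v$. As $B$ has non-negative entries, $y$ must be of the form $|u'\rangle-|v'\rangle$. Next, the permutation $(uv)(u'v')$ is $-1$ on the invariant plane spanned by $x,y$ and $+1$ on its orthogonal complement, so it commutes with $B$. Finally, each $2\Pi_\lambda y$ is integral. Thus $u',v'$ satisfy (23).

It follows that $\mathcal R=\bigoplus_I\mathcal R_I$ is invariant under $B$, and likewise under $B'$. Its orthogonal complement consists of the vectors constant on classes, and there $B=B'$ because the $\Pi_\lambda(I,K)$ agree. Let $\tilde\Pi_\lambda$ be the part of $\Pi_\lambda$ acting in $\mathcal R$. The numbers $\tilde\Pi_\lambda(u,u)$, and the numbers $2\tilde\Pi_\lambda(u,v)$ modulo 1, are common to $B$ and $B'$. It remains to see that they determine $B$ on $\mathcal R$ up to permutations within classes.

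Suppose that $x\in\mathcal R_I$ splits, with eigenvalues $\lambda_\pm$ and partner $y\in\mathcal R_K$. We leave aside for the moment the case $I=K$, $|I|=4$. If $w\in I$ is none of $u,v,u',v'$, the root $|u\rangle-|w\rangle$ is orthogonal to neither of $x\pm y$. It therefore lies in the sum of the same two eigenspaces. The same holds for $|u'\rangle-|w\rangle$ with such a $w$ in $K$. Together with $x$ and $y$, these roots span $\mathcal R_I+\mathcal R_K$.

The isometric involution $\rho=\Pi_{\lambda_+}-\Pi_{\lambda_-}$ sends every root in this space to itself or to its partner, up to sign. Since it exchanges $x$ and $y$, it exchanges the roots of $I$ with those of $K$. An isometry between root systems of type $A$ is, up to sign, induced by a bijection of the sites.$^8$ Interchanging $\lambda_\pm$ if necessary, we have

$$
B=\tfrac12(\lambda_++\lambda_-)+\tfrac12(\lambda_+-\lambda_-)\rho\quad\text{on }\mathcal R_I+\mathcal R_K, \tag{25}
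$$

where $\rho$ is an involution of the sites of $I\cup K$ carrying $I$ onto $K$. It fixes no site, because the scalar product of any root with its image is even.

There are now two possibilities for a class $I$.

(a) It is coupled by (25) to a class $K\ne I$. Then $2\tilde\Pi_{\lambda_\pm}(u,w)\equiv\mp1/|I|$ modulo 1 for $u\in I$ and $w\in K$, while all other elements of the $\tilde\Pi_\lambda$ joining $I$ to another class vanish. Our data thus reveal that we are in this case, and give $K$ and the two eigenvalues. For $|I|\geq3$ they also tell us which eigenvalue is $\lambda_+$. For $|I|=2$ the two choices differ by a relabeling of $K$.

(b) The space $\mathcal R_I$ is invariant. The multiplicities of the eigenvalues in it are the known numbers $\sum_{u\in I}\tilde\Pi_\lambda(u,u)$. If no root splits, $B$ is a scalar on $\mathcal R_I$. If a root splits and $|I|=4$, the eigenvectors are $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$, and relabelings permute their three lines arbitrarily. If a root splits and $|I|>4$, we have (25) with $K=I$, and $\lambda_+,\lambda_-$ have multiplicities $|I|/2-1$ and $|I|/2$. In each case the multiplicities determine $B$ on $\mathcal R_I$ up to a relabeling of $I$.

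This proves that $B'$ is a relabeling of $B$.

We now recover the lattice. The coefficients in (21) for which a given relabeling works form a linear subspace. Finitely many such subspaces cover the positive cone, so one relabeling works for all coefficients. After it, $d$ and $d'$ have the same matrices $D[d]$, $d\circ D[d]$ and $D[A_c]$.

Call $u$ and $v$ twins if $D[d]_{uv}=0$, that is, if $d_{uw}=d_{vw}$ for all other $w$. This is an equivalence relation, and it is the same for $d$ and $d'$. Dividing $d\circ D[d]$ by $D[d]$, we find $d_{uv}=d'_{uv}$ unless $u$ and $v$ are twins. Within a family $I$ of twins all bonds have one value. Let $\nu_I$ be the point mass of weight $|I|-1$ at this value.

Take $u\in I$ and $v\in K\neq I$. For $c\ne d_{uv}$, the sites of $I\cup K$ contribute $\nu_I(c)+\nu_K(c)$ to $D[A_c]_{uv}$, and the contribution of the other sites is already known. The total masses are known too, so $\nu_I+\nu_K=\nu'_I+\nu'_K$. With three or more families this forces $\nu_I=\nu_I'$ for all $I$. With two, the only other possibility is that families of equal size are interchanged, which is a relabeling. With one, all bonds are equal and (3) suffices. Hence $d'$ is a relabeling of $d$, and the theorem is proved.

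As a special case, let $A$ be the adjacency matrix of a graph and take

$$
\sigma_{uv}=s\,\delta_{uv}+b\,A_{uv},\qquad s\ge0,\quad b>0. \tag{26}
$$

The hypercubic lattices of Ref. 2 are of this form. The theorem says that for $s\neq0,b$ and $N\geq N_0(C)$ the eigenvalues determine the graph. Both exceptions are real: *for $s=0$ and for $s=b$ there are non-isomorphic connected regular graphs with the same eigenvalue distribution for every $N$.*

To construct them we transpose part of a pattern, which is also the mechanism behind the coincidences of limiting densities in Ref. 4. Let $\beta$ be a square matrix of zeros and ones. Complex Gaussian block matrices with the variance patterns $\beta\oplus\beta$ and $\beta\oplus\beta^T$ have the same distribution of singular values. Adding $t>0$ to every variance adds an independent matrix that is invariant under left and right unitary rotations, so the distributions remain equal. The two bipartite lattices with these patterns as off-diagonal parts are therefore equivalent for all $t>0$. The moments of $q$ are polynomials in $t$, so they are equivalent for all $t$. Taking $t=-1$ and changing the overall sign, we obtain two equivalent bipartite graphs, whose patterns are $\beta\oplus\beta$ and $\beta\oplus\beta^T$ with zeros and ones exchanged.

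For $\beta$ we take the 10 by 10 matrix of Folkman's graph,$^9$ obtained by writing twice each row of the vertex-edge incidence matrix of the complete graph on five vertices. Our two graphs then have 40 vertices, are connected, and are regular of degree 16. Vertices with identical neighborhoods occur on only one side of the first graph, but on both sides of the second, so the graphs are not isomorphic. This settles $s=0$. The entrywise transformation $\sigma\to b-\sigma$ gives the complementary graphs, also connected and regular, at the Wigner point $s=b$.

One may wonder whether a few more orders of the diagrammatic expansion would have been enough to prove the theorem. Wick's theorem gives

$$
\Big\langle\prod_{i=1}^r{\rm tr}H^{n_i}\Big\rangle_c=\sum_\gamma N^{2-2g(\gamma)-r}\,W_\gamma . \tag{27}
$$

The sum is over connected contractions, each viewed as a graph $\gamma$ on a surface of genus $g(\gamma)$. Its vertices are the index loops and its edges are the propagators. The weight $W_\gamma$ is the product of $\sigma$ over the edges, summed over all ways of assigning sites to the vertices. For the lattice (26) on a graph $\mathcal G$,

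$$
W_\gamma=\sum_{S}s^{|S|}\,b^{\,|\gamma|-|S|}\hom(\gamma/S,\mathcal G). \tag{28}
$$

Here $|\gamma|$ is the number of edges, $S$ runs over the sets of edges, $\gamma/S$ is obtained by contracting $S$, and $\hom$ counts graph homomorphisms. Contraction does not raise the genus.

Neuen and Seppelt$^{10}$ proved that for every $g$ there are non-isomorphic graphs receiving equally many homomorphisms from each graph of genus at most $g$. By (28), *for every $g$ there are non-isomorphic graphs for which all the correlation functions (27) agree through relative order $N^{-2g}$, whatever $s$ and $b$ may be.*

The planar case is due to Mančinska and Roberson.$^{11}$ They proved that two graphs have equal homomorphism counts from all planar graphs exactly when they are quantum isomorphic, a relation which is undecidable. Given graphs $\mathcal G,\mathcal G'$ with equally many vertices, use the tensor product of graphs to form

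$$
\mathcal X=(\mathcal G\times\mathcal G)\sqcup(\mathcal G'\times\mathcal G'),\qquad \mathcal X'=(\mathcal G\times\mathcal G')\sqcup(\mathcal G\times\mathcal G').
$$

For connected $\gamma$ we have

$$
\hom(\gamma,\mathcal X)-\hom(\gamma,\mathcal X')=\big(\hom(\gamma,\mathcal G)-\hom(\gamma,\mathcal G')\big)^2 .
$$

All coefficients in (27) and (28) are non-negative, and every connected planar graph with an edge occurs at leading order with a positive coefficient. So the leading terms for $\mathcal X$ and $\mathcal X'$ all agree exactly when $\mathcal G$ and $\mathcal G'$ are quantum isomorphic. Thus, *for any fixed $s\geq0$ and $b>0$, no algorithm can decide whether two graphs give the same leading terms in all the correlation functions (27).*

We close with three questions that we have not settled. Our argument gives no bound on $N_0(C)$, and we do not know whether $N=1$ already suffices. Nor do we know whether the theorem extends to unequal on-site variances, assuming only that no bond has $\sigma_{uu}=\sigma_{uv}=\sigma_{vv}$. Finally, for $s\ne0,b$, it would be interesting to know whether two graphs with the same leading correlation functions must be quantum isomorphic.
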